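# Learning from positive and unlabeled examples – The exact price of an unknown class prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A PU (Positive Unlabeled) learner receives positive examples and unlabeled examples, but no negative ones. When the class prior is unknown, two counterexamples show that learning can be impossible. One is a single point with a noisy label, and the other is a large set whose labels a finite sample cannot reveal. We prove that these are the only obstructions.

For every concept class and every class of admissible labeling functions, noisy or not, we give an explicit formula for the best excess error and the best approximation factor attainable from finite samples. The answer is the same for unbiased positive data, under selection bias, under covariate shift, and with contaminated unlabeled data. For deterministic labels it is a dichotomy governed by one combinatorial parameter $\Delta$. Either $\tilde O(\Delta/\varepsilon)$ examples give expected excess error $\varepsilon$, or no finite sample gives a better guarantee than a coin flip.

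## 1 Introduction

In many classification tasks only one of the two labels is ever recorded. A registry lists diagnosed patients, but a person missing from it need not be healthy. Learning from positive and unlabeled examples (PU learning) is the study of such tasks [Denis, 1998; Liu et al., 2002; Elkan and Noto, 2008].

Most guarantees for PU learning assume that the learner knows the *class prior* $\alpha$, the probability of a positive label. Mansouri and Ben-David [2025] asked what finite samples achieve without it. They showed that realizable VC classes remain learnable under bounded selection bias. They also found two obstacles. One noisy point rules out agnostic learning for every class with two concepts. Under covariate shift, a large domain can rule out even realizable learning for a class with two concepts.

Some knowledge about the labels is therefore needed. In this work we determine exactly which knowledge is enough, and how much error is unavoidable when it is not. We represent that knowledge by an arbitrary class $\mathcal F$ that contains the labeling function $\eta(x)=\Pr[y=1\mid x]$. The learner competes with the best member of an arbitrary concept class $\mathcal C$, whose error we denote by $\mathrm{opt}$.

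**Setups for PU learning.** We consider four sampling mechanisms, each more general than the one before it (see Section 2).

- *Selected completely at random (SCAR):* both samples are unbiased.
- *Selected at random (SAR):* the positive sample is biased, subject to a bounded weight ratio.
- *Positive covariate shift (PCS):* the positive sample may also contain points outside the support of the target distribution.
- *Double shift (DS):* in addition, the unlabeled sample may be mixed with an arbitrary distribution.

**Our Contributions.** At a high level, we show the following.

1. The best guarantee available without the class prior has an explicit formula for every pair $(\mathcal F,\mathcal C)$. Neither class needs finite VC dimension.
2. The formula is the same in all four setups. Once $\alpha$ is unknown, unbiased sampling does not improve the attainable worst-case error.
3. The parameter in the formula also controls the sample sizes.

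In more detail, our results are:

- *The price of an unknown prior.* Suppose all we know about a point is that $\eta(x)\in[u,v]$, where $u<\frac12<v$. The smallest excess error we can guarantee at that point is $\rho(u,v)=\frac{(1-2u)(2v-1)}{2(v-u)}$. For other intervals it is $0$. Theorem 2 shows that the smallest excess error attainable for $(\mathcal F,\mathcal C)$ is exactly
$$\max\Big\{\sup_x\rho\big(u(x),v(x)\big),\ \rho(0,\theta^\star)\Big\}.$$
Here $x$ ranges over points on which two concepts disagree, and $u(x),v(x)$ are the extreme nonzero values of $\mathcal F$ at $x$. The number $\theta^\star$ is the level at which a parameter we call the *contested dimension* becomes finite. The theorem covers all guarantees of the form $\kappa\cdot\mathrm{opt}+R$.
- *Learnability.* Corollary 8 gives a necessary and sufficient condition for agnostic PU learnability without $\alpha$.
- *Rates.* Theorem 7 gives a finite sample bound, and Theorem 9 shows that its square-root rate cannot be improved in general.
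- *Deterministic labels.* Agnostic learning under SCAR and realizable learning under PCS are possible for exactly the same pairs (Corollary 14). For those pairs we obtain a fast rate (Theorem 13). Under selection bias, its number of positive examples is nearly optimal for every pair with a commonly positive point (Theorem 12).

**Table 1:** Summary of results. The class prior is unknown throughout. $\Delta_\theta$ and $\Delta$ are contested dimensions, $r$ is the weight ratio, and $R_\kappa$ is defined in (2). With $a$ unlabeled and $b$ positive examples, $n=\min(a,rb)$. Errors are expected errors.

| Labels | Setup | Result | Theorem |
|---|---|---|---|
| Arbitrary | All four | Optimal limiting guarantee $\kappa\cdot\mathrm{opt}+R_\kappa(\theta^\star)$ | 2 |
| Arbitrary | SCAR, SAR, PCS | Error at most $\kappa\cdot\mathrm{opt}+R_\kappa(\theta)+\tilde O(\sqrt{\Delta_\theta/n})$ | 7 |
| Deterministic | Agnostic SCAR, realizable PCS | $a+b=\Omega(\sqrt\Delta)$ is necessary | 10 |
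| Deterministic | Agnostic SAR, PCS | $b=\tilde\Omega(\Delta/(r\varepsilon))$ is necessary | 12 |
| Deterministic | Agnostic SCAR, SAR, PCS | $a=\tilde O(\Delta/\varepsilon)$ and $b=\tilde O(\Delta/(r\varepsilon))$ suffice | 13 |

**Related works.** We begin with the SCAR setup. Every VC class is PU learnable in the realizable case [Liu et al., 2002], and in the agnostic case when $\alpha$ is known [du Plessis et al., 2015]. Methods for estimating $\alpha$ rely on sufficient conditions such as separability, irreducibility or anchor sets [Elkan and Noto, 2008; Blanchard et al., 2010; Scott, 2015; Ramaswamy et al., 2016]. Blanchard et al. observed that identifying $\alpha$ does not by itself give a rate. Selection bias is studied by Bekker et al. [2019] and Coudray et al. [2023], among others.

The closest work is Mansouri and Ben-David [2025]. Besides the two counterexamples, they prove an approximation factor that depends on $\alpha$ for unrestricted labels, and learnability under PCS for realizable classes with a margin. Our lower bound on the price adapts their counterexamples, the second of which goes back to Kelly et al. [2010] and Ben-David and Urner [2012]. Our main contribution is the matching converse.

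Lee et al. [2026] learn realizable VC classes from imperfect unlabeled data. Ben-David et al. [2026] characterize proper learning from positive examples alone, and Mansouri et al. [2026] study active PU learning. Fang et al. [2022] give learnability conditions for the related problem of out-of-distribution detection.

Using separate classes for the labels and the benchmark is the *comparative learning* model of Hu and Peale [2023], who study fully labeled data. We use partial functions as in Alon et al. [2021]. For unrestricted deterministic labels, our parameter becomes the diameter of $\mathcal C$, which governs fast rates in supervised learning [Ben-David and Urner, 2014; Bousquet and Zhivotovskiy, 2021].

Proofs that do not appear in the main text are given in the appendix.

## 2 Setting

Let $\mathcal X$ be the domain. We take it to be countable, so that all events are measurable. A *concept class* is a nonempty set $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. A *labeling class* is a nonempty set $\mathcal F$ of partial functions from $\mathcal X$ to $[0,1]$. Statements such as $f(x)=0$ or $f(x)>0$ include the requirement that $f$ is defined at $x$. Partial functions let $\mathcal F$ express assumptions on the support, such as a margin. We call $\mathcal F$ *deterministic* if its members take only the values $0$ and $1$.

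For a distribution $\mathcal D$ over $\mathcal X\times\{0,1\}$, let $\mathcal D_{\mathcal X}$ be its marginal, $\alpha=\mathcal D(y=1)$ its class prior, and $\mathcal D_+$ the law of $x$ given $y=1$. The learner receives independent samples $S^P\sim\mathcal P^b$ and $S^U\sim\mathcal Q^a$.

**Definition 1 (instances).** Fix $r\in(0,1]$. An *instance* is a triple $(\mathcal D,\mathcal P,\mathcal Q)$ for which some $\eta\in\mathcal F$ equals $\mathcal D(y=1\mid x)$ on the support of $\mathcal D_{\mathcal X}$ and is positive on the support of $\mathcal P$. The instance belongs to the setup

- SCAR, if $\mathcal P=\mathcal D_+$ and $\mathcal Q=\mathcal D_{\mathcal X}$;
- SAR, if $\mathcal P\ge r\mathcal D_+$, these two distributions have the same support, and $\mathcal Q=\mathcal D_{\mathcal X}$;
- PCS, if $\mathcal P\ge r\mathcal D_+$ and $\mathcal Q=\mathcal D_{\mathcal X}$;
- DS, if $\mathcal P\ge r\mathcal D_+$ and $\mathcal Q\ge r\mathcal D_{\mathcal X}$.

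The inequalities are pointwise. In the last two setups we allow $\alpha=0$, in which case the condition $\mathcal P\ge r\mathcal D_+$ is dropped.

A learner maps $(S^P,S^U)$ to a function $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of predicting $1$. By averaging, this also covers randomized learners. Define
$$\ell(p,t)=p(1-t)+(1-p)t,\qquad \mathrm{err}_{\mathcal D}(h)=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\,\ell(h(x),\eta(x)),\qquad \mathrm{opt}=\inf_{c\in\mathcal C}\mathrm{err}_{\mathcal D}(c).$$
An instance is *realizable* if some concept has error $0$.

**Definition 2 (price and learnability).** For a setup and a factor $\kappa\ge1$, let
$$\mathrm{Risk}_\kappa(a,b)=\inf_{\text{learners}}\ \sup_{\text{instances}}\big(\mathbb E\,\mathrm{err}_{\mathcal D}(h)-\kappa\cdot\mathrm{opt}\big)_+,\qquad \mathrm{Price}_\kappa=\inf_{a,b}\mathrm{Risk}_\kappa(a,b).$$
We say $(\mathcal F,\mathcal C)$ is *PU learnable* in the setup if for all $\varepsilon,\delta>0$ there are sample sizes and a learner with $\{0,1\}$-valued output such that, on every instance, $\mathrm{err}_{\mathcal D}(h)\le\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.

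Thus $\mathrm{Price}_1$ is the excess error that no finite sample removes. The attainable approximation factors are those $\kappa$ with $\mathrm{Price}_\kappa=0$. For a VC class under SCAR, a learner that is told $\alpha$ has vanishing excess error, so the whole price is due to the unknown prior.

**Notations:** $z_+=\max(z,0)$, and a supremum over the empty set is $0$. $U_B$ is the uniform distribution on $B$, and $\mathrm{TV}$ is total variation distance. We write $c\oplus c'=\{x:c(x)\neq c'(x)\}$, and $\mathrm{DIS}$ is the union of these sets over $c,c'\in\mathcal C$.

## 3 Analysis of Agnostic PU Learning – SCAR setup

In this section we define the two quantities that determine the price, state the main theorem, and give its lower bound.

Suppose $\mathcal D_{\mathcal X}$ is concentrated on one point $x$. Under SCAR the samples reveal that $\eta(x)>0$ and nothing else. The first quantity is the value of the resulting game.

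**Definition 3 (one-point value).** For $0\le u\le v\le 1$, let
$$\rho_\kappa(u,v)=\min_{p\in[0,1]}\ \max_{t\in[u,v]}\ \big(\ell(p,t)-\kappa\min(t,1-t)\big)_+ .$$
Let $u(x)$ and $v(x)$ be the infimum and supremum of $\{f(x):f\in\mathcal F,\ f(x)>0\}$. If this set is empty, let $u(x)=v(x)=1$.

The maximized expression is convex in $t$, so only $t=u$ and $t=v$ matter. The value is $0$ unless $u<\frac12<v$. In that case, balancing the two endpoints gives
$$\rho_\kappa(u,v)=\frac{\Big((1-2u)(2v-1)-(\kappa-1)\big[u(2v-1)+(1-v)(1-2u)\big]\Big)_+}{2(v-u)}.\tag{1}$$

A single point can hide the value of $\eta$, but it cannot hide whether that value is zero. A large set can hide this too. The second quantity measures when that happens.

**Definition 4 (contested dimension).** A finite set $B$ is *support-shattered* by $\mathcal F$ if for every $J\subseteq B$ some $f\in\mathcal F$ is positive on $J$ and zero on $B\setminus J$. For $\theta\in[\frac12,1]$, the *contested dimension* $\Delta_\theta$ of $(\mathcal F,\mathcal C)$ is the supremum of $|B|$ over finite sets $B$ such that

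1. $B$ is support-shattered by $\mathcal F$;
2. $B\subseteq c\oplus c'$ for some $c,c'\in\mathcal C$;
3. some $g\in\mathcal F$ satisfies $g>\theta$ on $B$.

The dimension is non-increasing in $\theta$, and $\Delta_1=0$. Let $\theta^\star=\inf\{\theta\in[\frac12,1]:\Delta_\theta<\infty\}$.

**Remark 1.** For deterministic $\mathcal F$ and every $\theta<1$, the contested dimension equals
$$\Delta:=\sup_{c,c'\in\mathcal C}\mathrm{VCD}\big(\mathcal F|_{c\oplus c'}\big).$$
It can be small when both classes are large. On $\mathbb N\times\mathbb N$, let $\mathcal C$ consist of all sets contained in one row, and let $\mathcal F$ consist of all binary functions that are non-decreasing along each row. Both classes have infinite VC dimension and $\mathrm{DIS}$ is the whole domain, yet $\Delta=2$.

We combine the two quantities as
$$R_\kappa(\theta)=\max\Big\{\sup_{x\in\mathrm{DIS}}\rho_\kappa\big(u(x),v(x)\big),\ \rho_\kappa(0,\theta)\Big\}.\tag{2}$$

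**Theorem 2 (main theorem).** *For every labeling class $\mathcal F$, concept class $\mathcal C$, factor $\kappa\ge1$ and ratio $r\in(0,1]$, in each of the setups SCAR, SAR, PCS and DS,*
$$\mathrm{Price}_\kappa=R_\kappa(\theta^\star).$$

So a PU learning problem is exactly as hard as its hardest one-point problem. Arbitrarily large contested sets count as one additional point, whose label probability ranges over $[0,\theta^\star]$.

**Remark 3.** Either term of (2) can determine the price. Suppose two concepts differ at infinitely many points.

- Let $\mathcal F$ contain all functions into $[\gamma,1-\gamma]$, where $0<\gamma<\frac12$. Only the first term matters. The best excess error is $\frac12-\gamma$, and the best factor is $\frac1{2\gamma}$.
- Let $\mathcal F$ contain all functions into $\{0,t\}$, where $\frac12<t<1$. The first term vanishes and $\theta^\star=t$. The best excess error is $1-\frac1{2t}$, and the best factor is $\frac t{1-t}$.

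The lower bound holds already in the most favorable setup.

**Theorem 4.** *In the SCAR setup, $\mathrm{Risk}_\kappa(a,b)\ge R_\kappa(\theta^\star)$ for all $a,b$.*

## 4 Analysis of Agnostic PU Learning – Beyond SCAR

In this section we match Theorem 4 in the least favorable setup. We cannot rely on estimating $\alpha$, on learning $\eta$, or on uniform convergence over $\mathcal C$, since each may be impossible when $\Delta_\theta$ is finite.

Throughout the section, fix $\theta$ with $\Delta_\theta<\infty$ and any reference concept $c_0\in\mathcal C$. Let
$$d=\max(1,\Delta_\theta),\qquad n\ge d,\qquad k=\big\lceil 2d\log_2(5en/d)\big\rceil,\qquad a\ge n-1,\qquad b\ge 8n/r .$$
Consider an instance with $\mathcal P\ge r\mathcal D_+$ and $\mathcal Q\ge s\mathcal D_{\mathcal X}$. Here $s=r$ under DS and $s=1$ otherwise. We view a draw from $\mathcal Q$ as coming from $\mathcal D_{\mathcal X}$ with probability $s$, and then call it *clean*. The learner does not know which draws are clean. Define
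$$V=\{f\in\mathcal F: f>0\text{ on }S^P\},$$
and note that $\eta\in V$.

Our first step is a local version of the $\varepsilon$-net theorem of Haussler and Welzl [1987]. It holds for all regions $c\oplus c_0$ simultaneously, and pays nothing for the number or complexity of these regions.

**Lemma 5.** *Let $x_1,\dots,x_n$ be i.i.d. from $\mathcal Q$ and independent of $S^P$. With probability at least $1-1/n$, for all $f\in V$ and $c\in\mathcal C$, fewer than $k$ clean indices $i$ satisfy*
$$x_i\in c\oplus c_0,\qquad \eta(x_i)>\theta,\qquad f(x_i)=0 .$$

The lemma lets the learner recognize sets on which it is safe to change $c_0$. Given $x_1,\dots,x_n$, let $A_y=\{i:x_i\in\mathrm{DIS},\ c_0(x_i)=y\}$ for $y\in\{0,1\}$.

- A set $L\subseteq A_0$ is an *up-block* if every $f\in V$ has $f(x_i)=0$ for fewer than $k$ indices $i\in L$.
- A set $L\subseteq A_1$ is a *down-block* if some $f\in V$ and some $c\in\mathcal C$ have $f(x_i)=c(x_i)=0$ for all $i\in L$.

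Both notions depend only on the observed data. The empty set is a block of each kind.

> **Algorithm 1:** PU learning without the class prior
>
> **Input:** $S^P$, the first $n-1$ points of $S^U$, an integer $T\ge1$, and a test point $x$.
>
> 1. Insert $x$ among the unlabeled points at a uniformly random position $j$, obtaining $x_1,\dots,x_n$.
> 2. Choose $T$ up-blocks and $T$ down-blocks, with repetitions allowed, whose union is as large as possible. Break ties by a fixed rule that does not use $j$.
> 3. Set $\sigma_i=1-c_0(x_i)$ for $i$ in the union, and $\sigma_i=c_0(x_i)$ otherwise.
> 4. If $x\notin\mathrm{DIS}$, predict $c_0(x)$. Otherwise predict $1$ with probability $p$, where $p$ attains $\rho_\kappa(u(x),v(x))$ if $\sigma_j=1$, and attains $\rho_\kappa(0,\theta)$ if $\sigma_j=0$.
>
> **Output:** $h(x)$, the overall probability of predicting $1$.

Step 1 is the leave-one-out device of Haussler et al. [1994]. Taking a union of down-blocks is related to the iterative procedures of Goldwasser et al. [2020] and Lee et al. [2026].

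The mark $\sigma_j$ is a guess of which one-point game is being played. A wrong guess matters only where the competing concept is right. Accordingly, for $c\in\mathcal C$, we call a marked point $(x,\sigma)$ a *violation against $c$* if
$$\big(\sigma=0,\ c(x)=1,\ \eta(x)>\theta\big)\qquad\text{or}\qquad\big(\sigma=1,\ c(x)=0,\ \eta(x)=0\big).$$

**Lemma 6.** *Let $T=\lceil\sqrt{n/k}\,\rceil$ and $c\in\mathcal C$. Over the samples, the position $j$ and $x\sim\mathcal D_{\mathcal X}$, the probability that $(x,\sigma_j)$ is a violation against $c$ is at most $\frac6s\sqrt{k/n}$.*

**Theorem 7.** *With $T=\lceil\sqrt{n/k}\,\rceil$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(h)\le\kappa\cdot\mathrm{opt}+R_\kappa(\theta)+\frac6s\sqrt{\frac kn}.$$

*Proof of Theorem 2.* Every setup contains the SCAR instances, so Theorem 4 gives $\mathrm{Price}_\kappa\ge R_\kappa(\theta^\star)$. Letting $n\to\infty$ in Theorem 7 gives $\mathrm{Price}_\kappa\le R_\kappa(\theta)$ whenever $\Delta_\theta<\infty$. If $\theta^\star=1$, take $\theta=1$. Otherwise let $\theta\downarrow\theta^\star$, and use the continuity of $\rho_\kappa(0,\theta)$ given by (1). ∎

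The case of zero price characterizes learnability.

**Corollary 8.** *In each of the four setups, $(\mathcal F,\mathcal C)$ is PU learnable if and only if both of the following hold:*

1. *there are no $x\in\mathrm{DIS}$ and $f,g\in\mathcal F$ with $0<f(x)<\frac12<g(x)$;*
2. *$\Delta_\theta<\infty$ for every $\theta>\frac12$.*

Finally, the square root in Theorem 7 is needed in general.

**Theorem 9.** *For every integer $d_0\ge1$ there is a pair with $R_1(\frac12)=0$ and $\Delta_{1/2}\le 2d_0$ such that, in the SAR setup with $r\le\frac12$,*
$$\mathrm{Risk}_1(a,b)\ge\tfrac1{32}\sqrt{d_0/b}\qquad\text{for all }a\text{ and all }b\ge d_0 .$$

## 5 Analysis of PU Learning with Deterministic Labels

In this section $\mathcal F$ is deterministic and $\Delta$ is as in Remark 1. The positive and negative distributions then have disjoint supports, so $\alpha$ is identifiable under SCAR. Even so, finite samples are enough only when $\Delta<\infty$. We call a point *commonly positive* if all members of $\mathcal F$ and $\mathcal C$ label it $1$.

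### 5.1 Lower Bounds

**Theorem 10.** *Let $m$ be a positive integer with $4m\le\Delta$. In the SCAR setup, and also in the PCS setup restricted to realizable instances,*
$$\mathrm{Risk}_\kappa(a,b)\ge\frac12-\frac{(a+b+1)^2}{2m}\qquad\text{for every }\kappa\ge1 .$$

**Remark 11.** The constant $\frac12$ uses priors close or equal to $0$, but the impossibility of learning does not. Let $\Delta=\infty$. Under SCAR, the excess error is at least $\frac13$ even if $\alpha\in\{\frac14,1\}$ is promised. Under realizable PCS with $r\le\frac12$ and a commonly positive point, the error is at least $\frac14$ even if $\alpha\ge\frac12$ is promised.

With selection bias, the lower bound becomes almost linear in $\Delta$. The proof uses the moment matching method from support size estimation [Valiant and Valiant, 2011; Wu and Yang, 2019].

**Theorem 12.** *There is an absolute constant $M$ with the following property. Suppose $2\le\Delta<\infty$, there is a commonly positive point, $r\le\frac12$, and $0<\varepsilon\le\frac1{256}$. Any learner with expected excess error at most $\varepsilon$ on all SAR instances needs*
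$$b\ge\frac{\Delta}{M\,r\varepsilon\ln\Delta},$$
*regardless of the number of unlabeled examples.*

### 5.2 Upper bounds

Without noise, one block of each kind suffices, and the rate improves.

**Theorem 13.** *Let $\Delta<\infty$. Run Algorithm 1 with $\theta=\frac12$, $\kappa=1$, $T=1$ and the other parameters as in Section 4. On every PCS instance,*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(h)\le\mathrm{opt}+5k/n .$$
*Hence for $\varepsilon\le\frac12$ and $d=\max(1,\Delta)$, expected excess error $\varepsilon$ is achieved with $a=O\big(\frac{d\ln(1/\varepsilon)}{\varepsilon}\big)$ and $b=O\big(\frac{d\ln(1/\varepsilon)}{r\varepsilon}\big)$.*

**Corollary 14.** *For deterministic $\mathcal F$ and any $\mathcal C$, the following are equivalent:*

1. *$\Delta<\infty$;*
2. *$(\mathcal F,\mathcal C)$ is PU learnable in all four setups;*
3. *$(\mathcal F,\mathcal C)$ is PU learnable over the realizable PCS instances;*
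4. *$\mathrm{Price}_\kappa<\frac12$ in the SCAR setup for some $\kappa\ge1$.*

*Proof.* Corollary 8 shows that 1 implies 2, and 2 implies both 3 and 4. If $\Delta=\infty$, Theorem 10 rules out 3 and 4. ∎

For example, on a metric space let $\mathcal F$ contain all partial binary functions whose oppositely labeled points are at distance at least $\gamma$. Then $\Delta$ is the largest size of a $\gamma$-separated subset of some $c\oplus c'$. A margin therefore makes the class prior unnecessary exactly when these packing numbers are bounded.

## 6 Conclusion

We determined the best finite sample guarantee for PU learning without the class prior, for every concept class and every labeling class. It is set by a single noisy point or by arbitrarily large contested sets, and it does not depend on which of the four sampling mechanisms is used.

The results are statistical, and Algorithm 1 need not be efficient. Our model does not express assumptions about probability mass, such as an anchor set of prescribed weight. For deterministic labels, our bounds for an individual pair under agnostic SCAR or realizable PCS leave a range between $\sqrt\Delta$ and $\Delta$ examples at constant accuracy.

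## A Useful Theorems

**Lemma 15 [Sauer, 1972].** *Let $1\le d\le N$. A family of subsets of an $N$-element set with VC dimension at most $d$ has at most $(eN/d)^d$ members.*

**Lemma 16 (Chernoff bound).** *A binomial variable $Z$ with mean $\mu$ satisfies $\Pr[Z<\mu/2]\le e^{-\mu/8}$.*

The next fact is standard in moment matching arguments. We include its proof.

**Lemma 17.** *Let $Y_0,Y_1\in[0,\Lambda]$ be random variables with the same first $L$ moments, where $\Lambda\le L/(4e)$. The mixed Poisson laws $\mathrm{Poi}(Y_0)$ and $\mathrm{Poi}(Y_1)$ are at total variation distance at most $2^{-L-1}$.*

*Proof.* Expand $e^{-y}y^j/j!=\sum_{i\ge0}(-1)^iy^{i+j}/(i!\,j!)$. Terms with $i+j\le L$ have equal expectations under $Y_0$ and $Y_1$. Summing the other terms over $j$, twice the distance is at most
$$\sum_{m>L}\frac{(2\Lambda)^m}{m!}\le\sum_{m>L}\Big(\frac{2e\Lambda}m\Big)^m\le 2^{-L}.\qquad∎$$

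## B Missing Proofs from Section 3

We first show that a large contested set acts as a single point.

**Lemma 18.** *Let $B$ be a support-shattered set of size $2m$, and let $c,c'\in\mathcal C$ satisfy $c=1$ and $c'=0$ on $B$. Suppose some $g\in\mathcal F$ satisfies $t\le g\le(1+\tau)t$ on $B$, where $t\ge\frac12$ and $\tau\in(0,1)$. With $N=a+b+1$, in the SCAR setup,*
$$\mathrm{Risk}_\kappa(a,b)\ge\rho_\kappa(0,t)-(N+\kappa+1)\tau-\frac{N^2}{2m}.$$

*Proof.* Since $\rho_\kappa\le\frac12$, we may assume $N\le m$. We define two worlds.

In *world 1*, let $\eta=g$ and $\mathcal D_{\mathcal X}=U_B$. Then $\mathrm{TV}(\mathcal D_+,U_B)\le\tau$.

In *world 0*, choose a uniformly random $J\subseteq B$ of size $m$. Let $\eta=f_J$ be a member of $\mathcal F$ that is positive on $J$ and zero on $B\setminus J$. Let $\nu_J$ be the distribution on $J$ proportional to $1/f_J$, and set
$$\mathcal D_{\mathcal X}=(1-\tau)U_{B\setminus J}+\tau\nu_J .$$
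Then $\mathcal D_+=U_J$ and $\mathrm{opt}\le\mathrm{err}_{\mathcal D}(c')\le\tau$.

Consider the law of $(S^P,S^U,x)$, where $x\sim\mathcal D_{\mathcal X}$ is a test point. In world 1 it is within $b\tau$ of $U_B^N$ in total variation. In world 0 it is within $(a+1)\tau$ of the mixture $\mathbb E_J\big[U_J^b\times U_{B\setminus J}^{a+1}\big]$.

Both approximating laws are invariant under permutations of $B$. Conditioned on all $N$ points being distinct, both are therefore uniform over tuples of distinct points. Under each, a repetition has probability at most $N^2/(2m)$. So the two worlds are at distance at most $N\tau+N^2/(2m)$.

Fix a learner, and let $p_i=\mathbb E\,h(x)$ in world $i$. In world 0 the test point has $\eta(x)=0$ with probability $1-\tau$. On average over $J$, and hence for some $J$,
$$\mathbb E\,\mathrm{err}_{\mathcal D}(h)-\kappa\cdot\mathrm{opt}\ \ge\ p_0-(\kappa+1)\tau\ \ge\ \ell(p_1,0)-(N+\kappa+1)\tau-\frac{N^2}{2m}.$$

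In world 1 we compare with $c$. The function $\ell(p,z)-\kappa(1-z)$ is affine in $p$ and non-decreasing in $z$. Thus
$$\mathbb E\,\mathrm{err}_{\mathcal D}(h)-\kappa\cdot\mathrm{opt}\ \ge\ \ell(p_1,t)-\kappa(1-t).$$

The larger of $\ell(p_1,0)$ and $\ell(p_1,t)-\kappa(1-t)$ is at least $\rho_\kappa(0,t)$, because the maximum in Definition 3 is attained at an endpoint. ∎

**Proof of Theorem 4.** We treat the two terms of (2) separately.

*The first term.* Let $x\in\mathrm{DIS}$. If no member of $\mathcal F$ is positive at $x$, then $\rho_\kappa(u(x),v(x))=0$. Otherwise let $\mathcal D_{\mathcal X}$ be concentrated on $x$. Each $f\in\mathcal F$ with $t=f(x)>0$ gives a SCAR instance with $\mathrm{opt}=\min(t,1-t)$.

All these instances produce the same samples, so a learner outputs the same value $p=h(x)$ on all of them. Its risk is at least $(\ell(p,t)-\kappa\min(t,1-t))_+$ for each such $t$. By continuity this also holds for $t=u(x)$ and $t=v(x)$. So the risk is at least $\rho_\kappa(u(x),v(x))$.

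*The second term.* If $\theta^\star=\frac12$, this term is $0$. Otherwise take $\theta\in[\frac12,\theta^\star)$, so that $\Delta_\theta=\infty$, and fix $\tau$ and $m$.

The three conditions of Definition 4 pass to subsets. Start from a large enough set satisfying them. Split it by the value of $c$, and then by the value of $g$ into finitely many intervals with endpoint ratio at most $1+\tau$. Some part has at least $2m$ points. After exchanging $c$ and $c'$ if necessary, Lemma 18 applies with some $t\ge\theta$.

Since $\rho_\kappa(0,t)\ge\rho_\kappa(0,\theta)$, letting $m\to\infty$, $\tau\to0$ and $\theta\uparrow\theta^\star$ completes the proof. ∎

## C Missing Proofs from Section 4

**Proof of Lemma 5.** The claim is immediate if $k>n$ or $\alpha=0$, so assume neither holds. Let $H=\{x:\eta(x)>\theta\}$. For $x\in H$,
$$\mathcal D_+(x)=\eta(x)\mathcal D_{\mathcal X}(x)/\alpha\ \ge\ \mathcal D_{\mathcal X}(x)/2.\tag{3}$$

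Since $\mathcal P\ge r\mathcal D_+$, we can generate $S^P$ from an i.i.d. sequence $z_1,z_2,\dots\sim\mathcal D_+$. Each position of $S^P$ takes the next $z_i$ with probability $r$, and is otherwise drawn from the residual distribution. By Lemma 16, $S^P$ contains $z_1,\dots,z_{4n}$ except with probability at most $e^{-n}$.

Call a pair of tuples $(z;w)\in\mathcal X^{4n}\times\mathcal X^k$ *separated* if there are $f\in\mathcal F$ and $c\in\mathcal C$ such that $f>0$ on $z$, $f=0$ on $w$, and every entry of $w$ lies in $H\cap(c\oplus c_0)$.

Fix any sequence $y_1,\dots,y_{4n+k}$. Let $\mathcal K$ be the family of $k$-element index sets $L$ for which $\big((y_i)_{i\notin L};(y_i)_{i\in L}\big)$ is separated.

*Claim: $\mathcal K$ has VC dimension at most $\Delta_\theta$.* Suppose $\mathcal K$ shatters an index set $I$. For each $I'\subseteq I$ there is $L\in\mathcal K$ with $L\cap I=I'$. Its witness $f$ is zero on $\{y_i:i\in I'\}$ and positive on $\{y_i:i\in I\setminus I'\}$. So the points $y_i$, $i\in I$, are distinct and support-shattered. The choice $I'=I$ shows that they all lie in one set $H\cap(c\oplus c_0)$. They therefore satisfy Definition 4 with $g=\eta$, which proves the claim.

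By exchangeability and Lemma 15,
$$\Pr_{z\sim\mathcal D_+^{4n},\,w\sim\mathcal D_+^k}[(z;w)\text{ is separated}]\ \le\ (5en/d)^d\Big/\binom{4n+k}{k}.$$
In a separated pair, all entries of $w$ lie in $H$. By (3), drawing $w$ from $\mathcal D_{\mathcal X}^k$ instead multiplies this probability by at most $2^k$.

Suppose $S^P$ contains $z_1,\dots,z_{4n}$ and the conclusion of the lemma fails. Then some $k$ clean entries of $x_1,\dots,x_n$ form a separated pair with $(z_1,\dots,z_{4n})$. By a union bound over their positions, this has probability at most
$$\frac{\binom nk\,2^k\,(5en/d)^d}{\binom{4n+k}k}\ \le\ 2^{-k}(5en/d)^d\ \le\ (5en/d)^{-d}\ \le\ \frac1{5en}.$$
Finally, $e^{-n}+\frac1{5en}\le\frac1n$. ∎

**Proof of Lemma 6.** We may assume $k\le n$. Run steps 2 and 3 on $x_1,\dots,x_n$ drawn i.i.d. from $\mathcal Q$, and suppose the event of Lemma 5 holds. Define
$$G_0=\{\text{clean }i\in A_0: c(x_i)=1,\ \eta(x_i)>\theta\},\qquad G_1=\{\text{clean }i\in A_1: c(x_i)=0,\ \eta(x_i)=0\}.$$
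We use three facts.

- **(a)** An up-block has fewer than $k$ indices with $\eta(x_i)=0$, because $\eta\in V$.
- **(b)** A down-block has fewer than $k$ clean indices with $\eta(x_i)>\theta$. Indeed, if $f$ and $c'$ witness the block, then its points lie in $c'\oplus c_0$ and $f$ vanishes on them, so Lemma 5 applies.
- **(c)** $G_0$ is an up-block by Lemma 5, and $G_1$ is a down-block witnessed by $\eta$ and $c$.

Let $E$ be the union chosen in step 2. By (a) and (b), at most $2Tk$ clean indices in $E$ are violations. A clean violation outside $E$ belongs to $G_0\cup G_1$.

Among the $T$ chosen up-blocks, one has at most $|A_0|/T$ indices covered by no other chosen block. Replacing it by $G_0$ is allowed by (c). This loses at most $|A_0|/T$ indices and gains all of $G_0\setminus E$. Since $E$ is as large as possible, $|G_0\setminus E|\le|A_0|/T$. In the same way, $|G_1\setminus E|\le|A_1|/T$.

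The number $Z$ of clean violations thus satisfies
$$Z\le 2Tk+n/T\le5\sqrt{kn}.$$
Including the failure event of Lemma 5 gives $\mathbb EZ\le5\sqrt{kn}+1\le6\sqrt{kn}$.

Conditioned on index $j$ being clean, the sequence $x_1,\dots,x_n$ has the law produced by inserting $x\sim\mathcal D_{\mathcal X}$ at position $j$ in step 1. The probability in the lemma is therefore
$$\frac1n\sum_{j=1}^n\Pr[(x_j,\sigma_j)\text{ is a violation}\mid j\text{ is clean}]=\frac{\mathbb EZ}{sn}\le\frac6s\sqrt{\frac kn}.\qquad∎$$

**Proof of Theorem 7.** Fix $c\in\mathcal C$ and a test point $x$ in the support of $\mathcal D_{\mathcal X}$. Write $t=\eta(x)$, and let $p$ be the probability of predicting $1$ in step 4. We show that
$$\ell(p,t)-\kappa\,\ell(c(x),t)\ \le\ R_\kappa(\theta)+\mathbf 1\big[(x,\sigma_j)\text{ is a violation against }c\big].\tag{4}$$

The left side is at most $1$, so (4) holds at violations. If $x\notin\mathrm{DIS}$, then $p=c(x)$ and the left side is at most $0$. Now let $x\in\mathrm{DIS}$ and suppose there is no violation. Recall that $\ell(c(x),t)\ge\min(t,1-t)$. There are four cases.

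- If $\sigma_j=1$ and $t>0$, then $t\in[u(x),v(x)]$. The left side is at most $\rho_\kappa(u(x),v(x))$.
- If $\sigma_j=0$ and $t\le\theta$, the left side is at most $\rho_\kappa(0,\theta)$.
- If $\sigma_j=1$ and $t=0$, then $c(x)=1$. So $\ell(c(x),t)=1$, and the left side is at most $0$.
- If $\sigma_j=0$ and $t>\theta$, then $c(x)=0$. Since $t>\frac12$, we have $\ell(c(x),t)=t\ge\ell(p,t)$, and the left side is at most $0$.

Take expectations in (4), apply Lemma 6, and take the infimum over $c$. ∎

**Proof of Corollary 8.** A learnable pair has $\mathrm{Price}_1\le\varepsilon+\delta$ for all $\varepsilon,\delta>0$, so $\mathrm{Price}_1=0$. By Theorem 2 and (1), this is equivalent to conditions 1 and 2.

Conversely, assume both conditions. Let $\varepsilon\in(0,1)$ and $\theta=\frac12+\frac\varepsilon6$. Take $T$ as in Lemma 6, and let $\bar\sigma(x)$ be a majority value of $\sigma_j$ over the $n$ insertion positions. Outside $\mathrm{DIS}$, output $c_0(x)$. On $\mathrm{DIS}$, output $1$ if $\bar\sigma(x)=1$ and $u(x)\ge\frac12$, and output $0$ otherwise.

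Fix $c$ with $\mathrm{err}_{\mathcal D}(c)\le\mathrm{opt}+\varepsilon/3$. Consider $x\in\mathrm{DIS}$ such that $(x,\bar\sigma(x))$ is not a violation against $c$.

- If $u(x)<\frac12$, condition 1 gives $\eta(x)\le\frac12$, so the output $0$ is optimal.
- If $u(x)\ge\frac12$ and $\bar\sigma(x)=1$, then either $\eta(x)\ge\frac12$ or the output equals $c(x)$.
- If $\bar\sigma(x)=0$, then either $\eta(x)\le\theta$ or the output equals $c(x)$.

In each case the loss exceeds that of $c$ by at most $2\theta-1=\varepsilon/3$.

If $(x,\bar\sigma(x))$ is a violation, then at least half of the insertion positions give violations. By Lemma 6, the expected mass of such points is at most $\frac{12}s\sqrt{k/n}$. For large enough $n$ this is at most $\varepsilon\delta/3$. By Markov's inequality, their mass is then at most $\varepsilon/3$ with probability at least $1-\delta$. ∎

**Proof of Theorem 9.** For each $m\ge8$, let $\mathcal X_m$ consist of $m$ groups $I_1,\dots,I_m$. Each group has $d_0$ rows of $m$ points. Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_m$, and let $\mathcal C$ consist of the empty set and all groups. Let $\mathcal F$ contain every function that is defined on exactly one $\mathcal X_m$, has exactly one zero in each row, and takes values in $\{\frac12,1\}$ elsewhere.

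Every point has $u(x)=\frac12$, so $R_1(\frac12)=0$. A support-shattered set has at most one point per row, and two concepts disagree on at most two groups. Hence $\Delta_{1/2}\le2d_0$.

Given $b\ge d_0$, let $m=\max(8,\lceil2\sqrt{b/d_0}\,\rceil)$. Then $|\mathcal X_m|=d_0m^2\ge4b$ and $m\le8\sqrt{b/d_0}$. Let $\mathcal D_{\mathcal X}$ be uniform on $\mathcal X_m$. Choose the zero of each row independently and uniformly, and let $\mathcal P$ be uniform on the remaining points.

In world $0$, all remaining points have $\eta=\frac12$. In world $j\in\{1,\dots,m\}$, those in $I_j$ have $\eta=1$ instead. All these are SAR instances with $\mathcal P\ge\frac12\mathcal D_+$, and the samples have the same law in every world. Let $\bar h$ be the expected average of the learner's output over $\mathcal X_m$.

In world $0$, the excess over the empty concept is $|\mathcal X_m|^{-1}\sum_{x:\eta(x)=0}h(x)$. Given the samples, the zero of each row is uniform over that row's points outside $S^P$. So each point outside $S^P$ is a zero with probability at least $1/m$. The expected excess is therefore at least $(\bar h-\frac14)/m$.

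In world $j$, the excess over the concept $I_j$ is at least $|\mathcal X_m|^{-1}\big(\sum_{x\in I_j}(1-h(x))-2d_0\big)$. Its expectation, averaged over $j$, is at least $(1-\bar h-\frac2m)/m$.

These two bounds sum to at least $\frac1{2m}$. Hence $\mathrm{Risk}_1(a,b)\ge\frac1{4m}\ge\frac1{32}\sqrt{d_0/b}$. ∎

## D Missing Proofs from Section 5

**Proof of Theorem 10.** Some $c\oplus c'$ contains a shattered set of size $4m$. After exchanging $c$ and $c'$ if necessary, it has a subset $B$ of size $2m$ on which $c=1$ and $c'=0$. Apply Lemma 18 with $g\equiv1$ on $B$ and $t=1$, and let $\tau\to0$. Since $\rho_\kappa(0,1)=\frac12$, the SCAR claim follows.

For PCS, repeat the proof of Lemma 18 with $\tau=0$ and with $\mathcal P=U_J$ in world 0. Both worlds consist of PCS instances, realized by $c$ and $c'$ respectively. The estimates are unchanged. ∎

**Proof of Remark 11.** For SCAR, take a shattered set $B$ of size $4m$ on which $c=1$ and $c'=0$, and let $\mathcal D_{\mathcal X}=U_B$. In world 1 all of $B$ is positive. In world 0 a uniformly random quarter of $B$ is positive.

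Fix $a,b$ and let $m\to\infty$. In world 0, conditioned on either value of the test label, the samples and the test point are within $o(1)$ of $U_B^{a+b+1}$, by the symmetry argument in Lemma 18. So if $p=\mathbb E\,h(x)$ in world 1, the error in world 0 is $\ell(p,\frac14)+o(1)$, while $\mathrm{opt}\le\frac14$. The two excess errors are at least $1-p$ and $p/2-o(1)$. The larger is at least $\frac13-o(1)$.

For PCS, take the instances of Theorem 10. Mix $\mathcal D$ and $\mathcal P$ in equal proportions with the commonly positive point. The new instances are realizable, and have $\alpha\ge\frac12$ and $\mathcal P\ge\frac12\mathcal D_+$. Their samples can be simulated from the original samples. The error of any classifier on a new instance is at least half its error on the original one. ∎

For Theorem 12 we need two distributions with matching moments.

**Lemma 19.** *For every $L\ge1$ there are distributions $\mu_0,\mu_1$ on $\{0\}\cup[1,100L^2]$ with the same first $L$ moments and mean at most $2$, such that $\mu_0(\{0\})\ge\frac78$ and $\mu_1(\{0\})=0$.*

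*Proof.* Let $Y=\{1,10\}\cup\{100i^2:1\le i\le L\}$, and let $\omega_y=\prod_{z\in Y\setminus\{y\}}\frac z{z-y}$. By Lagrange interpolation, $q(0)=\sum_y\omega_yq(y)$ for every polynomial $q$ of degree at most $L+1$. So the measures
$$\delta_0+\sum_{y:\,\omega_y<0}|\omega_y|\delta_y\qquad\text{and}\qquad\sum_{y:\,\omega_y>0}\omega_y\delta_y$$
have equal mass and the same first $L$ moments, where $\delta_y$ is the unit mass at $y$. Let $\mu_0$ and $\mu_1$ be their normalizations.

We have $\omega_1>0$ and
$$|\omega_{10}|=\frac19\prod_{i=1}^L\Big(1-\frac1{10i^2}\Big)^{-1}\le\frac1{9(1-\pi^2/60)}<0.134 .$$
For $y=100i^2$,
$$|\omega_y|=\frac{10}{(y-1)(y-10)}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac{23}{y^2}.$$
The negative weights have total absolute value less than $0.134+0.003<\frac17$, which gives $\mu_0(\{0\})\ge\frac78$. The common mean is at most $1.34+0.23\sum_i i^{-2}<2$. ∎

**Proof of Theorem 12.** Let $x_0$ be the commonly positive point. Choose a shattered set $B$ of size $m=\lceil\Delta/2\rceil$ and concepts with $c=1$ and $c'=0$ on $B$. Set
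$$\beta=8\varepsilon\le\tfrac1{32},\qquad L=\lceil\log_2(8m)\rceil,\qquad \mathcal D_{\mathcal X}=(1-\beta)\delta_{x_0}+\beta U_B .$$

In world $i\in\{0,1\}$, draw $\lambda_x\sim\mu_i$ independently for $x\in B$, using Lemma 19. Label $x$ positive exactly when $\lambda_x>0$. Define
$$w(x_0)=1,\qquad w(x)=4r\beta\lambda_x/m\ \ (x\in B),\qquad W=\sum_xw(x),\qquad\mathcal P=w/W .$$

If $W\le2$, this is a SAR instance. Indeed, $\mathcal P(x_0)\ge\frac12\ge r$. Also, since $\alpha\ge\frac12$, each positive $x\in B$ has $\mathcal P(x)\ge2r\beta/m\ge r\mathcal D_+(x)$. By Markov's inequality, $\Pr[W>2]\le\mathbb E[W-1]\le4\beta$.

*A successful learner distinguishes the worlds.* We may assume $h(x_0)=1$, so the error never exceeds $\beta$. The expected excess error in either world is then at most $\varepsilon+4\beta^2\le\beta/4$.

Let $p_i$ be the expected average of $h$ on $B$ in world $i$. In world 1 the expected excess is $\beta(1-p_1)$. In world 0, let $\phi$ be the fraction of positive points in $B$, so $\mathbb E\phi\le\frac18$. The expected error is at least $\beta(p_0-\mathbb E\phi)$, and $\mathrm{opt}\le\beta\phi$. So the expected excess is at least $\beta(p_0-\frac14)$.

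It follows that $p_1\ge\frac34$ and $p_0\le\frac12$. The unlabeled sample is independent of $S^P$ and has the same law in both worlds. Therefore the two laws of $S^P$ are at total variation distance at least $\frac14$. In particular $b\ge1$.

*Distinguishing the worlds needs many examples.* Suppose that
$$6400\,b\,r\beta L^2/m\le L/(4e).\tag{5}$$
Given the weights, draw independent counts $\mathrm{Poi}(16b\,w(x))$ for $x\in B\cup\{x_0\}$. By (5) and Lemma 17, the laws of the count vector in the two worlds are at distance at most $m2^{-L-1}\le\frac1{16}$.

The total count is Poisson with mean at least $16b$. By Chebyshev's inequality it is below $b$ with probability at most $16/225<0.08$. When it is at least $b$, ordering the points at random and keeping the first $b$ gives a sample from $\mathcal P^b$.

So the two laws of $S^P$ are at distance at most $\frac1{16}+0.16<\frac14$, a contradiction. Thus (5) fails, and $b=\Omega\big(m/(r\beta L)\big)=\Omega\big(\Delta/(r\varepsilon\ln\Delta)\big)$. ∎

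**Proof of Theorem 13.** Here $u(x)=v(x)=1$ for all $x$. The value $\rho_1(1,1)$ is attained only at $p=1$, and $\rho_1(0,\frac12)$ only at $p=0$. So Algorithm 1 predicts $\sigma_j$.

Draw $x_1,\dots,x_n$ i.i.d. from $\mathcal D_{\mathcal X}$, so that all indices are clean. For a labeling of these points, let $e(\cdot)$ be its number of mistakes. Fix $c\in\mathcal C$, and suppose the event of Lemma 5 holds. Let $L_0$ and $L_1$ be the chosen up-block and down-block. We use $G_0$, $G_1$ and facts (a)–(c) from the proof of Lemma 6.

By (a) and (b), changing $c_0$ on a block creates fewer than $k$ mistakes, and corrects a mistake at every other index of the block. Hence
$$e(\sigma)\le e(c_0)-|L_0|-|L_1|+4k .$$
The concept $c$ corrects mistakes of $c_0$ only on $G_0\cup G_1$, so
$$e(c)\ge e(c_0)-|G_0|-|G_1| .$$
By (c) and the choice in step 2, $|L_0|+|L_1|\ge|G_0|+|G_1|$. Therefore $e(\sigma)\le e(c)+4k$.

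The test point is inserted at a uniform position, so $\mathbb E\,\mathrm{err}_{\mathcal D}(h)=\mathbb E\,e(\sigma)/n$. Also $\mathrm{err}_{\mathcal D}(c)=\mathbb E\,e(c)/n$. Including the failure event of Lemma 5,
$$\mathbb E\,\mathrm{err}_{\mathcal D}(h)\le\mathrm{err}_{\mathcal D}(c)+\frac{4k+1}n\le\mathrm{err}_{\mathcal D}(c)+\frac{5k}n .$$
Taking the infimum over $c$ proves the bound. The sample sizes follow by choosing $n=O(d\ln(1/\varepsilon)/\varepsilon)$. ∎
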